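\documentclass[12pt, a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\labelenumi}{(\alph{enumi})}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\sloppy

\title{When Is the Fair Coin the Most Likely\\ to Miss Its Expectation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which $p$ makes a binomial random variable with parameters $n$ and $p$ most likely to deviate from its expectation by at least $t$. For all $n$ and all $1 \le t \le \frac{\sqrt3}{2} n^{3/4} - \frac12 n^{1/4}$ such that $\frac n2 + t$ is an integer, we give an elementary proof that the answer is exactly $p = \frac12$. We also show that this stops being true at $t = \frac{\sqrt3}{2} n^{3/4} - \frac{\sqrt3}{30} n^{1/4} + \frac12 + O(n^{-1/4})$. At this point the worst coin acquires a bias, which is described by the Curie--Weiss equation.
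\end{abstract}

\section{Introduction}

For $x \in [0,n]$, let $X_x \sim \Bin(n,\frac xn)$ be the binomial random variable with expectation $x$. Given a margin $t \ge 1$, let
\[
D(x) := \Pr[\,|X_x - x| \ge t\,].
\]
The variance of $X_x$ is largest for $x = \frac n2$. For this reason the fair coin is routinely treated as the worst case, for instance when the margin of error of a poll is computed. We ask when the fair coin really maximizes $D$.

The single tails give reason for doubt. Doerr~\cite{Doerr18} bounded the probabilities that a binomial random variable exceeds its expectation, and that it does so by more than one, by reducing them to $\Pr[X_k \ge k+t]$ with $k$ integral and $t \in \{1,2\}$. He pointed out that the monotonicity in $k$, shown by Rigollet and Tong~\cite{RigolletT11} for $t=1$ and $k \le \frac n2$, neither persists nor is reversed on the whole range $k \ge \frac n2$. Indeed, for $t=1$ the maximum lies at the integer closest to $\frac{2n}3$. This was conjectured by Chv\'atal, proven for large $n$ by Janson~\cite{Janson21}, and proven for all $n$ in~\cite{BarabesiPR23,Sun21}. For large margins $t = \eps n$, the upper tail prefers the opposite bias, since the relative entropy $\KL(p+\eps \,\|\, p)$ is minimal at some $p<\frac12$. This is familiar from the refinements of Pinsker's inequality~\cite{FedotovHT03}. In both cases the lower tail prefers the mirror image. So the question is whether the two preferences cancel.

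The closest previous result we know of is the following.

\begin{lemma}[Chen~\cite{Chen07}]\label{lchen}
Let $0<t<n$. Then $D$ attains its maximum at a point $x$ such that $x+t$ or $x-t$ is an integer.
\end{lemma}

Up to symmetry, this leaves about $n$ candidates, which Chen compares by computer to obtain exact sample sizes. He reports from these computations that the values often increase towards the middle. The analogous question for the even central moments is studied in~\cite{JenningsSW17}. General tail bounds such as those of Hoeffding~\cite{Hoeffding63} and Bentkus~\cite{Bentkus04} are not precise enough to compare neighboring candidates.

In this work, we first consider margins with $2t \in \N$. The candidates then form a single lattice. We call its points closest to $\frac n2$ \emph{central}. These are $\frac n2$ if $\frac n2+t$ is an integer, and $\frac{n\pm1}2$ otherwise. In Theorem~\ref{tmain} we prove that for every $n$ and
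\begin{equation}\label{eq:range}
1 \le t \le \tfrac{\sqrt3}{2}\, n^{3/4} - \tfrac12\, n^{1/4},
\end{equation}
the values of $D$ on the lattice increase strictly towards the middle, and the central points are the only maximizers of $D$. For $n=1000$, say, the fair coin is the exact worst case for all integral margins up to $151$. As a consequence, we obtain in the range~\eqref{eq:range} the best possible two-sided tail bound for $n$ independent trials with arbitrary success probabilities (Corollary~\ref{cormain}).

The range~\eqref{eq:range} is almost the whole truth. By Theorem~\ref{tthreshold}, the central points cease to be maximizers within a distance of $O(n^{-1/4})$ from
\begin{equation}\label{eq:tn}
t_n := \tfrac{\sqrt3}{2}\, n^{3/4} - \tfrac{\sqrt3}{30}\, n^{1/4} + \tfrac12 .
\end{equation}
For each large $n$, this decides the question for all $t \ge 1$ with $2t \in \N$, with at most one exception.

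Finally, Theorem~\ref{tbias} locates the maximizers for real margins. Let $\beta = 16t^4/(9n^3)$. When $\beta$ stays below $1$, their distance from $\frac n2$ is determined up to $O(1)$ by the amount by which $2t$ fails to be an integer. The formula shows that the assumption $2t \in \N$ cannot be dropped from Theorem~\ref{tmain}. When $\beta>1$ and $t=o(n)$, the distance is asymptotically $mt/3$, where $m$ is the positive solution of $m = \tanh(\beta m)$. This is the equation for the magnetization in the Curie--Weiss model, see~\cite{Ellis85}.

Like Rigollet and Tong, we compare neighboring candidates through the integral representation of binomial tails. Our main observation is that the integrands of the two tails combine into a single hyperbolic cosine (Lemma~\ref{lcosh}). The two biases can then be cancelled before anything is estimated.

\section{Preliminaries}

We write $[a..b] := \{i \in \Z \mid a \le i \le b\}$ and $b_j(x) := \Pr[X_x = j]$ for $j \in \Z$. By $\KL(q\,\|\,p) := q \ln\frac qp + (1-q)\ln\frac{1-q}{1-p}$ we denote the relative entropy. Throughout, $1 \le t < n$ and
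\[
T := \frac{\lceil 2t\rceil}{2}, \qquad \omega := T-t, \qquad \tau := T - \frac12, \qquad \nu := n+1, \qquad \eta := \frac{2\tau}{\nu}.
\]
Thus $0 \le \omega < \frac12$, and $\omega=0$ if and only if $2t \in \N$. Let $\Lambda := T + \Z$. Both $\Lambda$ and $D$ are symmetric under $x \mapsto n-x$. We shall use the standard identities
\begin{equation}\label{eq:deriv}
\begin{split}
b_j'(x) &= \frac{n(j-x)}{x(n-x)}\, b_j(x),\\
\frac{d}{dx}\Pr[X_x \ge j+1] &= \Pr[\Bin(n-1,\tfrac xn) = j] = b_j(x) - \frac xn\, b_j'(x).
\end{split}
\end{equation}

We need Lemma~\ref{lchen} in a form that covers all maximizers. The argument is Chen's.

\begin{lemma}\label{lreduce}
The function $D$ attains its maximum, and every maximizer lies in $(0,n)$ and has the form $c \pm \omega$ with $c \in \Lambda$. For every point $c\pm\omega \in [0,n]$ of this form, $D(c\pm\omega) = \Pr[\,|X_{c\pm\omega} - c| \ge T\,]$.
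\end{lemma}

\begin{proof}
The function $D$ is upper semicontinuous, and $D(0)=D(n)=0<D(n-t)$. The points $c\pm\omega$ are those $x$ for which $x+t$ or $x-t$ is an integer. On an open interval free of such points, $D(x) = 1-\Pr[i \le X_x \le j]$ with fixed $i \le j$. Hence $D'(x) = \Pr[Y=j] - \Pr[Y=i-1]$ with $Y \sim \Bin(n-1,\frac xn)$. If both terms vanish identically, then so does $D$. If one does, then $D$ is strictly monotonic. Otherwise the ratio of the two terms is strictly increasing, so $D$ has no local maximum in the interval. The last claim holds because $2\omega<1$.
\end{proof}

The following classical theorem transfers our results to non-identical trials.

\begin{theorem}[Hoeffding~{\cite[Theorem~5]{Hoeffding56}}]\label{thoeffding}
Let $S$ be a sum of $n$ independent $\{0,1\}$-valued random variables and $x = E[S]$. Then $\Pr[i \le S \le j] \ge \Pr[i \le X_x \le j]$ for all integers $i,j$ with $0 \le i \le x \le j \le n$.
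\end{theorem}

For $\lambda>0$, direct integration and the well-known bound $\coth a - \frac1a < \frac a3$ give
\begin{equation}\label{eq:langevin}
\frac{\int_0^{1/2} v \sinh(\lambda v)\,dv}{\int_0^{1/2} \cosh(\lambda v)\,dv} = \frac12\Big(\coth\frac\lambda2 - \frac2\lambda\Big) < \frac{\lambda}{12}.
\end{equation}
For $\lambda \to 0$, this quotient is $\frac\lambda{12}(1-\frac{\lambda^2}{60}+O(\lambda^4))$. We also need two estimates for
\[
A(s) := \artanh(s) - s = \tfrac13 s^3 + \tfrac15 s^5 + \dots.
\]

\begin{lemma}\label{lA}
Assume that $\eta < \frac23$.
\begin{enumerate}
\item If $\eta \le \sqrt3\,\nu^{-1/4} - \nu^{-3/4}$, then $\nu\eta A(\eta) \le 3$.
\item For $0<\sigma\le\frac13$, let $K := \frac1{2\sigma A(\eta)}\int_{-\sigma}^{\sigma} A(\frac{\eta}{1+s})\,ds$. Then $\tanh(\frac{3\sigma}{\eta}K) < \frac{3\sigma}{\eta}(1-\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $\eta_0 := \sqrt3\,\nu^{-1/4}$, the assumption reads $\eta \le \eta_0(1-\eta_0^2/\sqrt{27})$. Hence $\eta\le\eta_0$, and then $\eta \le \eta_0(1-0.19\eta^2)$. This gives $\nu\eta^4 \le 9(1-0.19\eta^2)^4$. Since $\eta^2 \le \frac49$, we also have
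\begin{align*}
\frac{3A(\eta)}{\eta^3} &\le 1+\tfrac35\eta^2+\tfrac37\eta^4+\frac{\eta^6}{3(1-\eta^2)} \le 1+0.6\eta^2+0.7\eta^4\\
&\le 1+0.76\eta^2+0.361\eta^4 \le (1-0.19\eta^2)^{-4}.
\end{align*}
Multiplying the two estimates shows the claim.

(b) Let $M := \frac{3\sigma}\eta(1-\sigma^2) \ge \frac92\sigma(1-\sigma^2)$. We may assume $M<1$, which forces $\sigma<\frac14$. The number $K$ is the average, with weights proportional to $\eta^k/k$, of
\[
\frac1{2\sigma}\int_{-\sigma}^\sigma \frac{ds}{(1+s)^k} = \sum_{i\ge0}\binom{k+2i-1}{2i}\frac{\sigma^{2i}}{2i+1}, \qquad k=3,5,7,\dots.
\]
These expressions increase with $k$. Hence $(K-1)/\sigma^2$ is increasing in both $\eta$ and $\sigma$. An antiderivative of $r\mapsto A(\eta/r)$ is $r\artanh(\eta/r)+\frac\eta2\ln(1-\eta^2/r^2)$. So for $\eta=\frac23$ and $\sigma=\frac14$ we obtain
\[
K = \frac{\frac54\ln\frac{23}7-\frac34\ln 17+\frac23\ln\frac{1449}{425}}{\frac12\ln5-\frac23} < \frac{0.18}{0.138} < 1+\frac5{16}.
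\]
Consequently, $K \le 1+5\sigma^2$ in our range. On the other hand,
\begin{align*}
\frac{\eta}{3\sigma}\artanh M &\ge (1-\sigma^2)\big(1+\tfrac13M^2+\tfrac15M^4\big)\\
&\ge 1-\sigma^2+6.75\,\sigma^2(1-3\sigma^2)+82\,\sigma^4(1-5\sigma^2) > 1+5\sigma^2. \qedhere
\end{align*}
\end{proof}

\section{Proofs of Our Results}

A \emph{step} is a pair of points $c+\delta$ and $c+1+\delta$ in $[0,n]$, where $c\in\Lambda$ and $\delta\in\{\omega,-\omega\}$. Given a step, we write
\[
y := c+\tfrac12, \qquad \bar y := n-y, \qquad z := y-\tfrac n2, \qquad \Delta := D(c+\delta)-D(c+1+\delta).
\]
Note that $2z$ and $y\pm\tau$ are integers. Our task is to determine the sign of $\Delta$.

\begin{lemma}\label{lstep}
Let $\mu := \mu_+ + \mu_-$, where
\[
\mu_\pm(u) := \pm\frac1n\, b'_{y\pm\tau}(y+u) = \frac{(\tau\mp u)\,b_{y\pm\tau}(y+u)}{(y+u)(\bar y-u)}.
\]
Then $\mu_\pm(\delta+v)\ge0$ for $|v|\le\frac12$, and
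\begin{equation}\label{eq:step}
\Delta = \int_{-1/2}^{1/2}\mu(\delta+v)\,(z+\delta+\nu v)\,dv .
\end{equation}
\end{lemma}

\begin{proof}
From $t\ge1$ we have $|\delta+v|\le\omega+\frac12\le\tau$, which gives the first claim. Let $x=y+\delta+v$ and $j\in\Z$. By~\eqref{eq:deriv} and integration by parts,
\begin{align*}
\Pr[X_{c+\delta}\ge j]-\Pr[X_{c+1+\delta}\ge j+1]
&= b_j(c+\delta)-\int_{-1/2}^{1/2}\Big(b_j(x)-\frac xn b_j'(x)\Big)dv\\
&= \int_{-1/2}^{1/2} b_j'(x)\Big(v-\frac12+\frac xn\Big)dv\\
&= \frac1n\int_{-1/2}^{1/2} b_j'(x)\,(z+\delta+\nu v)\,dv.
\end{align*}
By Lemma~\ref{lreduce}, $\Delta$ is this expression for $j=y+\tau$ minus this expression for $j=y-\tau$.
\end{proof}

Far from the middle, both tails move in the same direction and can be treated separately.

\begin{lemma}\label{louter}
Let $T\le\frac n2$. If $z+\delta\ge\max\{\frac{T+\delta}2,\frac{\nu}{12t-6}\}$, then $\Delta>0$. In particular, every maximizer $x$ of $D$ satisfies $|x-\frac n2|\le1+\max\{\frac t2,\frac\nu{12t-6}\}$.
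\end{lemma}

\begin{proof}
Let $\zeta := z+\delta$, $\xi := y+\delta$, and $L := T+\delta\ge1$. For $|v|\le\frac12$, let $x := \xi+v$, and note that $x\ge\frac n2$. Let $m_\pm$ be the mean of $v$ under the density on $[-\frac12,\frac12]$ proportional to $\mu_\pm(\delta+v)$. Since $y-\tau\in[0..n]$, the function $\mu_-$ does not vanish identically. If $\mu_+$ does, we ignore it. By~\eqref{eq:step}, it suffices to show $\zeta+\nu m_+\ge0$ and $\zeta+\nu m_->0$.

With $s=\tau-\delta-v \ge 0$, the function $\mu_+(\delta+v)/s$ has logarithmic derivative $\frac{s-1}x+\frac{s+1}{n-x}\ge0$. Hence $m_+$ is at least the mean of $v$ under the density proportional to $s$. This mean is $-\frac1{12(\tau-\delta)}\ge-\frac1{12t-6}$, so $\zeta+\nu m_+\ge0$.

With $s=\tau+\delta+v\le L$, the logarithmic derivative of $\mu_-(\delta+v)$ is
\[
\frac1s-\frac{s+1}x-\frac{s-1}{n-x} > -\frac{L+1}{x}-\frac{L-1}{n-x}.
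\]
The derivative of $(\frac14-v^2)\mu_-(\delta+v)$ has integral zero. Moreover, for $a\ge\frac12$ the functions $v \mapsto \frac{1/4-v^2}{a\pm v}=a\mp v-\frac{a^2-1/4}{a\pm v}$ are concave. Thus Jensen's inequality shows that $m=m_-$ satisfies
\begin{equation}\label{eq:jensen}
-2m < \Big(\frac14-m^2\Big)\Big(\frac{L+1}{\xi+m}+\frac{L-1}{n-\xi-m}\Big).
\end{equation}
After division by $\frac12-m$, the left-hand side is decreasing and the right-hand side is increasing in $m\in(-\frac12,\frac12)$. So if $m_-\le-\zeta/\nu$, then~\eqref{eq:jensen} also holds for $m=-\zeta/\nu$. For this $m$ we have $\xi+m=n(\frac12-m)$, and~\eqref{eq:jensen} becomes $-2mn<L+2m$. This means $2\zeta<L$, contrary to our assumption.

The last claim follows from Lemma~\ref{lreduce}, the symmetry of $D$, and $L<t+1$.
\end{proof}

Closer to the middle, the tails can move in opposite directions, and we have to combine them. Assume that $y,\bar y\ge\max\{\tau,\frac32\}$. Let $I$ be the set of the midpoints of the $2\tau$ unit intervals that partition $[-\tau,\tau]$. Writing $R := r+\frac12$, we define
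\begin{align*}
g(u) &:= (y+u)^{y-1}(\bar y-u)^{\bar y-1},\\
B(u) &:= \tau\artanh\frac uy+\tau\artanh\frac u{\bar y}-\artanh\frac u\tau,\\
\Gamma(u) &:= \frac12\int_{\bar y}^{y}h(r,u)\,dr, \quad\text{where}\quad h(r,u) := \sum_{i\in I}\frac1{R+i}-\frac{2\tau r}{r^2-u^2},\\
w(u) &:= \tau\ln\frac{1+u/y}{1-u/\bar y}-\Gamma(0).
\end{align*}

\begin{lemma}\label{lcosh}
Let $y,\bar y\ge\max\{\tau,\frac32\}$. There is a number $Z>0$ such that for $|u|<\min\{1,\tau\}$,
\begin{equation}\label{eq:cosh}
\frac{\mu(u)}{Z\,g(u)} = \tau\cosh w(u)-u\sinh w(u) = \sqrt{\tau^2-u^2}\,\cosh\big(B(u)-\Gamma(u)\big).
\end{equation}
If $\delta=0$ and $z>0$, then with $W(v) := g(-v)\sqrt{\tau^2-v^2}\cosh\Gamma(v)$ we have
\begin{equation}\label{eq:paired}
\frac{\Delta}{2Z} = \int_0^{1/2}W(v)\cosh B(v)\,\Big(z-\nu v\tanh\Gamma(v)\tanh B(v)+f(v)\Big)\,dv,
\end{equation}
where $f(v)\ge0$. If also $z\le\frac n4$, then $f(v)=O(z/n)$.
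\end{lemma}

\begin{proof}
We have
\[
\frac{b_{y-\tau}(y)}{b_{y+\tau}(y)} = \Big(\frac{\bar y}{y}\Big)^{2\tau}\prod_{i\in I}\frac{y+\frac12+i}{\bar y+\frac12+i} = e^{2\Gamma(0)}
\]
and $b_{y\pm\tau}(y+u)=b_{y\pm\tau}(y)(1+u/y)^{y\pm\tau}(1-u/\bar y)^{\bar y\mp\tau}$. Hence $\mu(u)$ is proportional to $g(u)\big((\tau-u)e^{w(u)}+(\tau+u)e^{-w(u)}\big)$, which is the first equation in~\eqref{eq:cosh}. The second holds because $w(u)-\artanh\frac u\tau$ has odd part $B(u)$ and even part $-\Gamma(u)$.

Now let $\delta=0$ and $z>0$. Adding the contributions of $v$ and $-v$ in~\eqref{eq:step} gives~\eqref{eq:paired} with
\[
f(v) = \Big(\frac{g(v)}{g(-v)}-1\Big)(z+\nu v)\,\frac{1-\tanh\Gamma(v)\tanh B(v)}2 .
\]
The derivative of $\ln\frac{g(v)}{g(-v)}$ is $2(\psi(y)-\psi(\bar y))$, where $\psi(r) := \frac r{r+v}\cdot\frac{r-1}{r-v}$. For $r\ge1$, the function $\psi$ is increasing and $\psi'(r)=O(r^{-2})$. This gives both claims on $f$.
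\end{proof}

We collect some estimates for these functions. A direct computation gives
\begin{equation}\label{eq:g}
\frac{g'(u)}{g(u)} = \frac{2z-(n-2)u}{(y+u)(\bar y-u)}.
\end{equation}
Let $|u|\le\frac12$. Then $\frac{2\tau}R\le\frac{2\tau r}{r^2-u^2}\le\frac{2\tau}R+\frac\tau{r^2-1/4}$. By convexity, $\sum_{i \in I}\frac1{R+i}\le2\artanh\frac\tau R$. Since $I=-I$, this sum also equals $\sum_{k\ge0}R^{-2k-1}\sum_{i \in I}i^{2k}$, where $\sum_{i \in I}i^2=\frac23\tau^3-\frac16\tau\ge0$ and $\sum_{i\in I}i^4=\frac25\tau^5+O(\tau^3)$. Hence
\begin{equation}\label{eq:hbounds}
\frac{4\tau^3-\tau}{6R^3}-\frac{\tau}{r^2-1/4} \le h(r,u) \le 2A\Big(\frac\tau R\Big).
\end{equation}
For $\tau=O(n^{3/4})$ and $|z|\le\frac n4$, the same expansion shows
\begin{equation}\label{eq:hasymp}
h(r,u) = \frac{2\tau^3}{3R^3}+\frac{2\tau^5}{5R^5}-\frac\tau{R^2}+O\Big(\eta^7+\frac\eta{n^2}\Big).
\end{equation}

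\begin{theorem}\label{tmain}
Let $n\in\N$, $2t\in\N$, and $1\le t\le\frac{\sqrt3}2n^{3/4}-\frac12n^{1/4}$. Then $D(c)>D(c+1)$ for all $c\in\Lambda$ with $\frac n2\le c\le n-1$. The maximizers of $D$ on $[0,n]$ are exactly the central points.
\end{theorem}

\begin{proof}
The second claim follows from the first by Lemma~\ref{lreduce} and symmetry. We have $T=t$ and $\delta=0$, and we have to show $\Delta>0$ for all steps with $z>0$. The assumption on $t$ forces $n\ge3$. For $n=3$ it forces $t=1$, and $D(2)>0=D(3)$. So let $n\ge4$. With $a=n^{1/4}$,
\[
n+2-3t \ge a^4-2.6a^3+1.5a+2 = (a^2-1.3a-1)^2+(0.31a^2-1.1a+1) > 0.
\]
Hence $t<\frac{n+2}3\le\frac n2$ and $\eta<\frac23$. The upper bound on $t$ is increasing in $n$, so Lemma~\ref{lA}(a) applies and gives $\nu\eta A(\eta)\le3$.

If $z>\frac\nu6$, then $2z>t-\frac13$. As $2z$ and $t$ are multiples of $\frac12$, we have $2z\ge t$, and Lemma~\ref{louter} shows $\Delta>0$.

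From now on, let $\sigma := 2z/\nu\le\frac13$. The integers $2\bar y$ and $2\tau$ satisfy $2\bar y\ge\frac{2n-1}3$ and $2\tau<\frac{2n+1}3$. Therefore
\[
\bar y\ge\tau, \qquad \bar y\ge\tfrac32, \qquad 4\bar y^2>n+2,
\]
where the last inequality uses $2\bar y\ge3$ for $n\le6$ and $2\bar y\ge\frac{2n-1}3$ for $n\ge7$. By Lemma~\ref{lcosh}, it suffices to show $\int_0^{1/2}WJ\,dv>0$, where
\[
J(v) := z\cosh B(v)-\nu v\tanh\Gamma(v)\sinh B(v).
\]

Consider first a point $v\in(0,\frac12)$ with $\Gamma(v)\le0$. By~\eqref{eq:hbounds} we have $|\Gamma(v)|\le z\tau/(\bar y^2-\frac14)$, and by definition $\tanh B(v)\ge-v/\tau$. Hence
\begin{equation}\label{eq:neg}
\frac{J(v)}{\cosh B(v)} \ge z\Big(1-\frac{\nu}{4\bar y^2-1}\Big) > 0 .
\end{equation}

Now let $\Gamma(v)>0$, and put $\lambda := 2\eta/(1-\sigma^2)\le\frac32$. For $r\in\{y,\bar y\}$ we have
\[
\artanh\frac vr \le \frac{vr}{r^2-1/4} = \frac v{r+1/2}+\frac v{2r^2-1/2}.
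\]
Since $y\ge\bar y+1$, the two values of the last term add up to at most $v/(\bar y^2+\bar y-\frac34)\le v/\tau^2$. Together with $\artanh\frac v\tau\ge\frac v\tau$, this gives
\[
B(v) \le \frac{\tau v}{y+1/2}+\frac{\tau v}{\bar y+1/2} = \lambda v .
\]
Next, we use~\eqref{eq:hbounds} and substitute $R=\frac\nu2(1+s)$. With $K$ as in Lemma~\ref{lA}(b), we obtain $\Gamma(v)\le\nu\sigma A(\eta)K\le\frac{3\sigma}\eta K$. That lemma then yields
\[
\nu\tanh\Gamma(v) < \frac{3\nu\sigma(1-\sigma^2)}{\eta} = \frac{12z}\lambda .
\]
Let $H(v) := \cosh(\lambda v)-\frac{12v}\lambda\sinh(\lambda v)$. As $\lambda^2<12$, the function $H$ is decreasing, and so is $s\mapsto\cosh s-\frac{12v}\lambda\sinh s$ on $[0,\lambda v]$. The last two displayed bounds therefore give $J(v)\ge zH(v)$ when $B(v)\ge0$. When $B(v)<0$, we have $J(v)\ge z\ge zH(v)$ as well.

Let $\widetilde W(v) := W(v)$ if $\Gamma(v)>0$, and $\widetilde W(v) := 0$ otherwise. The function $\Gamma$ is decreasing on $[0,\frac12]$ by its definition, and $g(-v)$ is decreasing by~\eqref{eq:g}. Thus $\widetilde W$ is non-increasing. By Chebyshev's integral inequality,
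\[
\int_0^{1/2}\widetilde WJ\,dv \ \ge\ z\int_0^{1/2}\widetilde WH\,dv \ \ge\ 2z\int_0^{1/2}\widetilde W\,dv\int_0^{1/2}H\,dv .
\]
The integral of $H$ is positive by~\eqref{eq:langevin}. Together with~\eqref{eq:neg}, this shows $\int_0^{1/2}WJ\,dv>0$.
\end{proof}

\begin{corollary}\label{cormain}
Let $n$ and $t$ be as in Theorem~\ref{tmain}, and let $c$ be central. Then every sum $S$ of $n$ independent $\{0,1\}$-valued random variables satisfies $\Pr[\,|S-E[S]|\ge t\,]\le D(c)$. In particular, if $\frac n2+t$ is an integer, then
\[
\Pr[\,|S-E[S]|\ge t\,] \le 2^{1-n}\sum_{i=n/2+t}^n\binom ni ,
\]
with equality for fair coins.
\end{corollary}

\begin{proof}
Let $x=E[S]$. As $t\ge1$, the integers at distance less than $t$ from $x$ include $\lfloor x\rfloor$ and $\lceil x\rceil$. By Theorems~\ref{thoeffding} and~\ref{tmain}, $\Pr[\,|S-x|\ge t\,]\le D(x)\le D(c)$.
\end{proof}

Evaluating~\eqref{eq:paired} asymptotically gives the precise position of the threshold.

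\begin{theorem}\label{tthreshold}
Let $t_n$ be as in~\eqref{eq:tn}. There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $1\le t<n$ with $2t\in\N$.
\begin{enumerate}
\item If $t\le t_n-Cn^{-1/4}$, then both conclusions of Theorem~\ref{tmain} hold.
\item If $t\ge t_n+Cn^{-1/4}$, then no central point maximizes $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{tmain}, we may assume $t\ge\frac12n^{3/4}$. Let $c_0\in\{\frac n2,\frac{n+1}2\}$ be central. The step from $c_0$ to $c_0+1$ has $z\in\{\frac12,1\}$. We call it the first step.

We start with very large margins. If $t>\frac{n+1}2$, then $D(c_0)=0<D(n-t)$. If $|t-\frac n2|\le\frac12$, then $D(c_0)\le\Pr[X_{c_0}\in\{0,1,n\}]=O(n2^{-n})$. In this case Stirling's formula gives $D(\frac n3)\ge\exp(-n\KL(\frac56\,\|\,\frac13)-O(\log n))$, and $\KL(\frac56\,\|\,\frac13)<0.54<\ln2$. So~(b) holds in both cases, and we may assume $t\le\frac n2-1$.

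Lemma~\ref{lcosh} applies to all steps considered below, and these have $z\le\frac n4$. From~\eqref{eq:g}, $\tau^{-2}=O(1/n)$, and $\Gamma(v)-\Gamma(0)=O(\tau/n^2)$, we obtain
\begin{equation}\label{eq:W}
W(v) = W(0)\,(1+O(1/n)).
\end{equation}
For the first step, \eqref{eq:hbounds} gives $\Gamma(v)=\Omega(\eta^3)$, and we have $B(v)=\Theta(\eta v)$. By~\eqref{eq:paired}, $\Delta$ is then a positive multiple of $O(1)-\Omega(n\eta^4)$, with absolute implicit constants. This proves~(b) for $t\ge C_1n^{3/4}$, where $C_1$ is a suitable constant.

It remains to treat $\frac12n^{3/4}\le t\le C_1n^{3/4}$, where $\eta=\Theta(n^{-1/4})$. Steps with $z\ge\frac t2$ have $\Delta>0$ by Lemma~\ref{louter}. Let $0<z<\frac t2$ and $\eps_z := \frac1n+\frac{z^2}{n^2}$. We integrate~\eqref{eq:hasymp} over the symmetric interval $|R-\frac\nu2|\le z$ and expand $B$. This gives
\begin{align*}
\Gamma(v) &= \kappa z\,(1+O(\eps_z)), &\kappa &:= \frac23\eta^3\Big(1+\frac35\eta^2-\frac3{\nu\eta^2}\Big),\\
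B(v) &= \lambda v\,(1+O(\eps_z)), &\lambda &:= 2\eta\Big(1-\frac1{\nu\eta^2}\Big).
\end{align*}
We insert this and~\eqref{eq:W} into~\eqref{eq:paired} and use~\eqref{eq:langevin}. We find that $\Delta$ has the sign of
\begin{equation}\label{eq:sign}
1-\beta^*\,\frac{\tanh(\kappa z)}{\kappa z}+O(\eps_z),
\end{equation}
where
\[
\beta^* := \frac{\nu\kappa\lambda}{12}\Big(1-\frac{\lambda^2}{60}\Big) = \frac{\nu\eta^4}9\Big(1+\frac8{15}\eta^2-\frac4{\nu\eta^2}\Big)+O\Big(\frac1n\Big).
\]
Since $\kappa z=O(1)$, we have $\tanh(\kappa z)/(\kappa z)=1-\Theta(z^2n^{-3/2})$. The term $z^2n^{-3/2}$ dominates the part $z^2/n^2$ of the error. Hence there is a constant $C_2$ such that~\eqref{eq:sign} is positive for all our steps if $\beta^*\le1-C_2/n$, and negative for the first step if $\beta^*\ge1+C_2/n$.

Finally, with $\beta_0 := 16\tau^4/(9n^3)$ we have
\[
\beta^* = \beta_0+n^{-1/2}\Big(\frac85\beta_0^{3/2}-\frac43\beta_0^{1/2}\Big)+O\Big(\frac1n\Big).
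\]
As a function of $t=\tau+\frac12$, the explicit part of this expression has derivative $\Theta(n^{-3/4})$. At $t=t_n$ we have $\beta_0=1-\frac4{15}n^{-1/2}+O(1/n)$, so the explicit part is $1+O(1/n)$. Both claims follow for $C$ large enough.
\end{proof}

\subsection*{The Bias of the Worst Coin}

We now drop the assumption $2t\in\N$ and describe where the maximizers lie. Recall that $\omega=\frac12\lceil2t\rceil-t$.

\begin{theorem}\label{tbias}
Let $1 \le t<n$ be real, let $\beta := 16t^4/(9n^3)$, and let $x^*$ be any maximizer of $D$.
\begin{enumerate}
\item Let $\beta_1<1$ be fixed. Uniformly for $\beta\le\beta_1$,
\[
\Big|x^*-\frac n2\Big| = \frac{4\,\omega\,t^2}{3(1-\beta)\,n}+O(1).
\]
\item Let $n\to\infty$, $t=o(n)$, and $\beta\to\beta_\infty\in(0,\infty]$. Let $m$ be the largest solution of $m=\tanh(\beta_\infty m)$, with $m=1$ for $\beta_\infty=\infty$. Then
\[
\Big|x^*-\frac n2\Big| = (m+o(1))\,\frac t3, \qquad \ln\frac{D(x^*)}{D(n/2)} = \ln\cosh(\beta m)-\frac{\beta m^2}2+o(\beta).
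\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume that $n$ is large. By Lemma~\ref{lreduce} and symmetry, we may also assume $x^*\in\Lambda-\omega$, so we consider steps with $\delta=-\omega$. Let $\bar v$ be the mean of $v$ under the density on $[-\frac12,\frac12]$ proportional to $\mu(\delta+v)$. By~\eqref{eq:step}, $\Delta$ has the sign of $z+\delta+\nu\bar v$. For $|z|\le\frac n4$, equations~\eqref{eq:cosh} and~\eqref{eq:g} give
\begin{equation}\label{eq:logder}
\frac{\mu'}{\mu} = \frac{(\tau w'-1)\tanh w-uw'}{\tau-u\tanh w}+O\Big(\frac1n\Big), \qquad w'(u)=\frac{\tau n}{(y+u)(\bar y-u)} .
\end{equation}

Let first $\tau\le\sqrt n$. By Lemma~\ref{louter}, the two steps containing $x^*$ have $|z|\le\frac n4$. For such steps, \eqref{eq:hasymp} gives $h=O(\eta/n)$, so $w$ and $w'$ are $O(\eta)$. Then $\mu'/\mu=O(1/n)$ and $\nu\bar v=O(1)$. Hence $\Delta$ has the sign of $z$ once $|z|$ exceeds a constant, and $x^*=\frac n2+O(1)$. This is the claim in the present case.

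Now let $\tau>\sqrt n$, so that $1/n=O(\eta^2)$ and $\eta^4=O(1/n)$. By Lemma~\ref{louter}, the two steps containing $x^*$ have $|z|\le\tau$. Consider any step with $|z|\le\tau$ and let $\rho := 1+\eta^2|z|$. Then $w'=2\eta(1+O(\eta^2))$, and by~\eqref{eq:hasymp},
\[
w(u) = 2\eta u-\tfrac23\eta^3z+O(\eta^3+\eta|z|/n) = 2\eta u-\tfrac23\eta^3z+O(\rho/\tau).
\]
In particular, $w=O(\eta\rho)$ and $w=O(1)$. Since $\tau\eta^3=O(1)$, equation~\eqref{eq:logder} becomes
\[
\mu'(u)/\mu(u) = 2\eta\tanh\big(2\eta u-\tfrac23\eta^3z\big)+O(\rho/n).
\]
Let $\vartheta := \tanh(\frac23\eta^3z+2\eta\omega)=O(\eta\rho)$. Taylor's formula and $\tanh''(s)=O(|s|)$ give
\[
\ln\mu(\delta+v) = \ln\mu(\delta)-2\eta\vartheta v+2\eta^2(1-\vartheta^2)v^2+O(\rho/n).
\]
Hence $\nu\bar v=-\frac\tau3\vartheta(1+O(\eta^2))+O(\rho)=-\frac\tau3\vartheta+O(\rho)$. So $\Delta$ has the sign of $\Psi(z)+O(\rho)$, where
\[
\Psi(z) := z-\frac\tau3\tanh\Big(\frac23\eta^3z+2\eta\omega\Big).
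\]
We have $\Psi'\ge1-\nu\eta^4/9\ge1-\beta_1$. Thus $\Psi$ has a unique zero $z_0$, and $0\le z_0=O(n\eta^2)$. At $z_0$, the argument of $\tanh$ is $O(\eta)$. Therefore $(1-\nu\eta^4/9)z_0=\frac23\tau\eta\omega+O(1)$, which gives $z_0=\frac{4\omega t^2}{3(1-\beta)n}+O(1)$. As $\rho\le O(1)+\eta^2|z-z_0|$, the sign of $\Delta$ is that of $z-z_0$ once $|z-z_0|$ exceeds a constant. Hence $x^*=\frac n2+z_0+O(1)$.

(b) By Lemma~\ref{louter}, it suffices to consider $x=\frac n2+\frac{st}3$ with $|s|\le2$. All estimates below are uniform in $s$. The ratio $b_{j+1}(x)/b_j(x)=\frac{(n-j)x}{(j+1)(n-x)}$ is decreasing in $j$, and it equals $1-(4+o(1))\frac tn$ for $j=x+t+o(t)$. Since $n/t=o(t)$, the upper tail is $(1+o(1))\frac n{4t}$ times its first term. By symmetry, the same holds for the lower tail. Stirling's formula now gives
\[
D(x) = (1+o(1))\,\frac n{4t}\sqrt{\frac2{\pi n}}\ \sum_\pm\exp\Big(-n\KL\Big(\frac{x\pm t}n\,\Big\|\,\frac xn\Big)\Big),
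\]
because rounding $x\pm t$ changes the exponents only by $O(t/n)$. Let $\theta := 2t/n$, $a := s\theta/3$, and $\varphi(u) := \KL(\frac{1+u}2\,\|\,\frac12)=\frac{u^2}2+\frac{u^4}{12}+\dots$. The two relative entropies are
\[
\varphi(a\pm\theta)-\varphi(a)\mp\theta\varphi'(a) = \varphi(\theta)+\tfrac12a^2\theta^2\pm\tfrac13a\theta^3+O(\theta^6).
\]
Since $n\theta^4=9\beta$ and $\beta$ is bounded away from zero, we obtain
\[
\frac1\beta\ln\frac{D(x)}{D(n/2)} = \frac1\beta\ln\cosh(\beta s)-\frac{s^2}2+o(1).
\]
The right-hand side converges uniformly on $[-2,2]$. The limit is $\beta_\infty^{-1}\ln\cosh(\beta_\infty s)-s^2/2$ if $\beta_\infty<\infty$, and $|s|-s^2/2$ otherwise. In both cases its only maximizers are $\pm m$, and both claims follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BarabesiPR23}
L.~Barabesi, L.~Pratelli, and P.~Rigo.
On the Chv\'atal--Janson conjecture.
\emph{Statistics \& Probability Letters}, 194:109744, 2023.

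\bibitem{Bentkus04}
V.~Bentkus.
On Hoeffding's inequalities.
\emph{Annals of Probability}, 32:1650--1673, 2004.

\bibitem{Chen07}
X.~Chen.
Exact computation of minimum sample size for estimation of binomial parameters.
arXiv:0707.2113, 2007.

\bibitem{Doerr18}
B.~Doerr.
An elementary analysis of the probability that a binomial random variable exceeds its expectation.
\emph{Statistics \& Probability Letters}, 139:67--74, 2018.

\bibitem{Ellis85}
R.~S. Ellis.
\emph{Entropy, Large Deviations, and Statistical Mechanics}.
Springer, 1985.

\bibitem{FedotovHT03}
A.~A. Fedotov, P.~Harremo\"es, and F.~Tops{\o}e.
Refinements of Pinsker's inequality.
\emph{IEEE Transactions on Information Theory}, 49:1491--1498, 2003.

\bibitem{Hoeffding56}
W.~Hoeffding.
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics}, 27:713--721, 1956.

\bibitem{Hoeffding63}
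W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Janson21}
S.~Janson.
On the probability that a binomial variable is at most its expectation.
\emph{Statistics \& Probability Letters}, 171:109020, 2021.

\bibitem{JenningsSW17}
C.~Jennings-Shaffer, D.~R. Skinner, and E.~C. Waymire.
When fourth moments are enough.
arXiv:1711.07288, 2017.

\bibitem{RigolletT11}
P.~Rigollet and X.~Tong.
Neyman--Pearson classification, convexity and stochastic constraints.
\emph{Journal of Machine Learning Research}, 12:2831--2855, 2011.

\bibitem{Sun21}
P.~Sun.
Strictly unimodality of the probability that the binomial distribution is more than its expectation.
\emph{Discrete Applied Mathematics}, 301:1--5, 2021.

\end{thebibliography}

\end{document}
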